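# Functional Slicing-free Inverse Regression with Heavy-tailed Responses: the Tail Index 2/3 Is Critical

Claude

*Autonomous unpublished manuscript*

**Abstract:** Functional slicing-free inverse regression (FSFIR) estimates the central subspace through the martingale difference divergence operator (MDDO). Slicing uses only the order of the responses, whereas the MDDO uses their distances, and the existing theory of FSFIR assumes a sub-Gaussian response. In this paper, we determine how heavy the tail may be. FSFIR attains the optimal rate for every link with a given response law if and only if the smallest of three independent response norms has a finite $L^2\log L$ moment. In particular, the response need not have a mean. For every tail index $a>1/2$, we find the worst-case rate of FSFIR and the minimax rate, jointly in the sample size and the signal strength and including logarithmic factors. They agree exactly when $a>2/3$. For $a\le1/2$, FSFIR can be inconsistent even in a linear model. A trimming rule with no new tuning parameter restores optimality for $1/2<a\le2/3$.

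## 1 Introduction

Sufficient dimension reduction seeks a few linear features of a predictor $X$ that carry all its information about a response $Y$. Their span is the *central subspace* $\mathcal S_{Y|X}$. The best-known estimator is *sliced inverse regression* (Li, 1991), which Ferré and Yao (2003) extended to functional predictors (FSIR).

Several methods avoid the choice of slices. Zhu et al. (2010) averaged over all splits into two slices. Mai et al. (2025) used the *martingale difference divergence matrix* of Lee and Shao (2018). Tian et al. (2023) introduced its functional version, the MDDO, together with the FSFIR estimator.

Suppose that the eigenvalues of $X$ decay like $j^{-\alpha_1}$ and the coefficients of the indices like $j^{-\alpha_2}$. For a scalar response, Chen et al. (2023) showed that FSIR attains the minimax squared error
$$n^{-r},\qquad r:=\frac{2\alpha_2-1}{\alpha_1+2\alpha_2},$$
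which is also the rate of functional linear regression (Hall and Horowitz, 2007). For FSFIR, Tian et al. (2023) obtained every exponent below $(2\alpha_2-1)/(2\alpha_1+2\alpha_2+1)$, assuming a sub-Gaussian response as Mai et al. (2025) do. The recent paper of Tian et al. (2026) has the same rate, again under sub-Gaussian tails.

However, giving up slices also gives up an invariance. An increasing transformation of $Y$ leaves FSIR unchanged, but it can make one response dominate the sample MDDO. Two of the three models simulated by Tian et al. (2023), those with cubic and exponential links, are not sub-Gaussian, and FSFIR works well on both. It is therefore natural to ask: *for which response laws is being slicing-free costless, and what is the cost for the others?*

### 1.1 Major contributions

First, we give an exact criterion. Let $Z$ be the minimum of three independent copies of $\|Y\|$. FSFIR attains $n^{-r}$ for every link with this response law if and only if $\mathbb E[Z^2\log(e+Z)]<\infty$. Cauchy responses satisfy this condition.

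Second, we quantify the cost. Suppose that $\mathbb P(\|Y\|>t)\le t^{-a}$ and that the smallest nonzero eigenvalue of the MDDO is at least $\mu$. Put $\ell=\log(e/\mu)$. The minimax squared error is $N^{-r}$, and the worst-case squared error of optimally truncated FSFIR is $N_F^{-r}$, where:

| Tail index | $N$ | $N_F$ |
|---|---|---|
| $a\ge1$ | $n\mu$ | $N$ |
| $2/3<a<1$ | $n\mu(\mu/\ell)^{(1-a)/(2a-1)}$ | $N$ |
| $a=2/3$ | $n\mu^2/\ell$ | $n\mu^2/\log^2n$ |
| $1/2<a<2/3$ | $n\mu(\mu/\ell)^{(1-a)/(2a-1)}$ | $n^{4-2/a}\mu^2/\log n$ |

The constants do not depend on the dimension of $Y$, which may be infinite.

Finally, we show that the loss for $1/2<a\le 2/3$ is avoidable. It suffices to trim as many large responses as possible while retaining half of the estimated signal.

Some of our tools are borrowed. The kernel form of distance statistics is due to Lyons (2013) and Sejdinovic et al. (2013). Janson (2021) studied the moments needed to define distance covariance and to estimate it consistently. The value $2/3$ corresponds to the $4/3$-moment condition in the central limit theorem for U-statistics (Koroljuk and Borovskich, 1994), applied to the minimum of two responses. Minimax rates that track the signal strength were developed for sliced methods by Lin et al. (2021) and Huang et al. (2023). None of these works treats the subspace error of a slicing-free estimator under heavy tails.

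Section 2 extends the MDDO to heavy-tailed responses. Section 3 reduces the error of FSFIR to two scalar quantities. Section 4 states the main results, and Section 5 concludes. The proofs are in the appendices.

### Notations

Let $\mathcal H=L_2([0,1])$ and $(x\otimes y)z=\langle x,z\rangle y$. For an operator, $\|\cdot\|$ is the operator norm, $\|\cdot\|_2$ the Hilbert–Schmidt norm, and $\lambda_j(\cdot)$ and $\sigma_j(\cdot)$ the $j$-th eigenvalue and singular value. The projection onto a subspace $\mathcal S$ is $P_{\mathcal S}$.

The predictor is centered, with nonsingular covariance $\Gamma=\sum_j\lambda_j\phi_j\otimes\phi_j$ and $\lambda_1\ge\lambda_2\ge\cdots$. Let $\Pi_m$ project onto $\mathcal H_m=\mathrm{span}\{\phi_1,\dots,\phi_m\}$, and let $\Gamma_m=\Pi_m\Gamma$. Negative powers of $\Gamma_m$ are taken on $\mathcal H_m$ and vanish on its complement.

The upper quantile function of $\|Y\|$ is $Q(u)=\inf\{t\ge0:\mathbb P(\|Y\|>t)\le u\}$, and $\Psi$ is the standard normal survival function. We write $Y^L=Y1\{\|Y\|\le L\}$, and "w.h.p." means with probability tending to one.

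## 2 MDDO for Heavy-tailed Responses

### 2.1 Review of the MDDO

**Definition 1** (Tian et al., 2023). For $Y\in\mathbb R^q$, let $G_s=\mathbb E[Xe^{\mathrm i\langle s,Y\rangle}]$ and $c_q=\pi^{(q+1)/2}/\varGamma((q+1)/2)$. The MDDO is
$$M=\frac1{c_q}\int_{\mathbb R^q}\frac{G_s\otimes\overline G_s}{\|s\|^{1+q}}\,\mathrm ds.$$

Under second moments, they show that $M=-\mathbb E[X\otimes X'\|Y-Y'\|]$, where $(X',Y')$ is an independent copy.

### 2.2 MDDO under a moment of order 1/2

The last expectation need not exist for heavy tails. We use instead the kernel
$$k(y,y')=\|y\|+\|y'\|-\|y-y'\|,\qquad 0\le k(y,y')\le2\min(\|y\|,\|y'\|).\tag{2.1}$$

**Lemma 1.** *On any separable Hilbert space, $k(y,y')=\langle\Phi(y),\Phi(y')\rangle$ for a continuous map $\Phi$ into a separable real Hilbert space. If $Y\in\mathbb R^q$ and $\mathbb E[\|X\|\|Y\|^{1/2}]<\infty$, then*
$$M=\mathbb E[X\otimes X'\,k(Y,Y')],\tag{2.2}$$
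*and $\langle Mh,h\rangle=0$ if and only if $\mathbb E[\langle h,X\rangle|Y]=0$ almost surely.*

For a Hilbert-valued response, we take (2.2) as the definition.

## 3 FSFIR via Its Scores

### 3.1 Review of FSFIR

Let $\mathcal S_{Y|X}=\mathrm{Im}(B)$, where $B=(\beta_1,\dots,\beta_d)$ has orthonormal columns and $Y\perp\!\!\!\perp X\mid B^*X$. The dimension $d$ is known. Fix $\alpha_1>1$, $\alpha_2>1/2$ and $C_0\ge3$, and assume $d\le C_0$.

**Assumption 1.**

- (i) *Linearity and coverage:* $\mathbb E[X|B^*X]$ is linear in $B^*X$, and $\mathrm{var}(\mathbb E[X|Y])$ has rank $d$.
- (ii) *Predictor moments:* $\mathrm{var}(X|B^*X)\preceq C_0\Gamma$ almost surely, and $\mathbb E\exp\{\langle h,X\rangle^2/(C_0\langle\Gamma h,h\rangle)\}\le2$ for all $h\neq0$.

**Assumption 2** (Rate-type condition). For all $i$ and $j$,
$$C_0^{-1}j^{-\alpha_1}\le\lambda_j\le C_0j^{-\alpha_1},\qquad |\langle\beta_i,\phi_j\rangle|\le C_0j^{-\alpha_2}.$$

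Assumption 1(ii) asks more of the predictor than Tian et al. (2023) do. Like linearity, it holds for every Gaussian predictor.

Given $n$ independent observations, let $\widehat\Gamma$ be the sample covariance operator and
$$\widehat M=-\frac1{n^2}\sum_{i,j}(X_i-\bar X)\otimes(X_j-\bar X)\,\|Y_i-Y_j\|.$$
Put $\widehat\Gamma_m=\Pi_m\widehat\Gamma\Pi_m$ and $\widehat M_m=\Pi_m\widehat M\Pi_m$. FSFIR returns
$$\widehat{\mathcal S}_m=\widehat\Gamma_m^\dagger\,\mathrm{Im}^d\{\widehat M_m\},$$
where $\dagger$ is the pseudo-inverse and $\mathrm{Im}^d$ is the span of the top $d$ eigenfunctions. It is unchanged when $Y$ is rescaled. The loss is $\mathcal D(\widehat{\mathcal S})=\|P_{\widehat{\mathcal S}}-P_{\mathcal S_{Y|X}}\|$, and we write $\mathcal D_m=\mathcal D(\widehat{\mathcal S}_m)$.

### 3.2 Principle of the analysis

Put
$$b=B(B^*\Gamma B)^{-1/2},\qquad U=b^*X,\qquad J=\Gamma b,\qquad W=X-JU.$$
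Then $\mathrm{var}(U)=I_d$ and $\mathbb E[W|U,Y]=0$. Let $\mathbf U$ be the $n\times d$ matrix with rows $U_i^\top$, and let $H$ be the $n\times n$ centering matrix. Define
$$K^\circ=n^{-2}\big(k(Y_i,Y_j)\big)_{i,j},\qquad K=HK^\circ H,\qquad S=\mathbf U^\top K\mathbf U,\qquad \mathbf T=K\mathbf US^{-1}.$$
We call the rows of $\mathbf T$ the *scores*: to first order, FSFIR is the least squares regression of the scores on $\Pi_mX$. Its error is governed by
$$\delta=\|\mathbf T\|,\qquad \tau=\mathrm{tr}(K)/\lambda_d(S),$$
both set to infinity if $S$ is singular. Since $K^2\preceq\mathrm{tr}(K)K$, we always have $\delta^2\le\tau$.

By the *reference design* we mean a Gaussian $X$ with $\lambda_j=j^{-\alpha_1}$, $d=1$ and $\beta_1\propto\sum_jj^{-\alpha_2}\phi_j$.

**Proposition 1.** *Let Assumptions 1 and 2 hold, for a law that may depend on $n$.*

*(i) Suppose that $s_n\to\infty$, $s_n\le n$ and $\delta+\tau=O_{\mathbb P}(s_n^{-1/2})$. Then $\mathcal D_m^2=O_{\mathbb P}(s_n^{-r})$ for $m\asymp s_n^{1/(\alpha_1+2\alpha_2)}$.*

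*(ii) In the reference design, suppose that $\tau/\delta\to0$ and $n\delta^2\to\infty$ in probability. Then there is $c>0$ such that, for any $\bar m=o(n)$, w.h.p. $\min_{m\le\bar m}\mathcal D_m^2\ge c\,\delta^{2r}$.*

The minimum in (ii) is taken after seeing the data, so the bound covers every data-driven choice of $m\le\bar m$.

## 4 Asymptotic Properties and a Trimmed FSFIR Algorithm

### 4.1 A criterion for a fixed response law

**Theorem 1.** *Let $\nu$ be a law on $\mathbb R^q$, and let $Z=\min(\|Y_1\|,\|Y_2\|,\|Y_3\|)$ for independent $Y_i\sim\nu$.*

*(i) Suppose that $\mathbb E[Z^2\log(e+Z)]<\infty$. Then every model with $Y\sim\nu$ satisfying Assumptions 1 and 2 has $\mathcal D_m^2=O_{\mathbb P}(n^{-r})$ for $m\asymp n^{1/(\alpha_1+2\alpha_2)}$.*

*(ii) Otherwise, there is such a model, with the reference design, in which $n^r\min_{m\le\bar m}\mathcal D_m^2\to\infty$ in probability for every $\bar m=o(n)$.*

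For example, a Student response satisfies the criterion exactly when it has more than $2/3$ degrees of freedom. When $\nu$ is a Pareto law, the response in (ii) is a strictly increasing function of $\langle\beta_1,X\rangle$. FSIR then gives the same output as in the noiseless linear model.

**Remark 1.** Heuristically, the $j$-th largest response has size $(n/j)^{1/a}$, and (2.1) lets it interact at full strength with only about $j$ observations. Up to logarithms, its score is then $n^{1/a-2}j^{1-1/a}$. The sum of the squared scores is dominated by a few extreme observations exactly when $a<2/3$.

### 4.2 Convergence rate of the FSFIR estimator

**Assumption 3** (Tail and signal). The response takes values in a separable Hilbert space, $\mathbb P(\|Y\|>t)\le t^{-a}$ for all $t>0$, and $\lambda_d(M)\ge\mu$.

For $a>1/2$, let $\mathcal P(a,\mu)$ be the class of laws satisfying Assumptions 1–3. Define $N$ and $N_F$ by the table in Section 1.1. We allow $\mu=\mu_n$ to decrease, subject to
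$$\mu\le\mu_0\qquad\text{and}\qquad N\ge n^\epsilon\ \text{ for some fixed }\epsilon>0.\tag{4.1}$$
Here $\mu_0\in(0,1)$ is a small constant depending only on $(a,\alpha_1,\alpha_2,C_0)$.

**Theorem 2.** *Assume (4.1) in parts (i) and (ii).*

*(i) If $a>1/2$ and $m\asymp N_F^{1/(\alpha_1+2\alpha_2)}$, then $\mathcal D_m^2=O_{\mathbb P}(N_F^{-r})$ uniformly over $\mathcal P(a,\mu)$.*

*(ii) If $1/2<a\le2/3$, there are laws in $\mathcal P(a,\mu)$ with a scalar response for which $N_F^{-r}=O_{\mathbb P}(\min_{m\le\bar m}\mathcal D_m^2)$ for every $\bar m=o(n)$.*

*(iii) Let $0<a\le1/2$, let $X$ be Gaussian, and let $Y=\lambda_2^{-1/2}\langle\phi_2,X\rangle+\varepsilon$. Here $\varepsilon$ is independent of $X$ and $\mathbb P(\varepsilon>t)=t^{-a}$ for $t\ge1$. Then the MDDO of Definition 1 is finite and has image $\Gamma\mathcal S_{Y|X}$. Nevertheless, $\inf_{m\ge1}\mathcal D_m$ is bounded away from zero in probability.*

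### 4.3 Trimmed FSFIR and the minimax rate

**Algorithm 1** (Trimmed FSFIR).

1. For $L\in\{\|Y_1\|,\dots,\|Y_n\|\}$, let $\widehat M_m^L$ be $\widehat M_m$ computed from $(X_i,Y_i^L)_{i\le n}$.
2. Let $\widehat L$ be the smallest such $L$ with $\lambda_d(\widehat M_m^L)\ge\frac12\lambda_d(\widehat M_m)$.
3. Return $\widetilde{\mathcal S}_m=\widehat\Gamma_m^\dagger\,\mathrm{Im}^d\{\widehat M_m^{\widehat L}\}$.

The trimming rule uses neither $a$ nor $\mu$.

**Theorem 3.** *Let $a>1/2$ and assume (4.1).*

*(i) There is $c>0$ such that, for all large $n$,*
$$\inf_{\widehat{\mathcal S}}\ \sup_{\mathcal P(a,\mu)}\mathbb P\big(\mathcal D(\widehat{\mathcal S})^2\ge cN^{-r}\big)\ge\tfrac12,$$
*where the infimum is over all estimators.*

*(ii) If $a\ne1$ and $m\asymp N^{1/(\alpha_1+2\alpha_2)}$, then $\mathcal D(\widetilde{\mathcal S}_m)^2=O_{\mathbb P}(N^{-r})$ uniformly over $\mathcal P(a,\mu)$.*

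At $a=1$, the rate $N^{-r}$ is attained by FSFIR itself. For $a\le2/3$, condition (4.1) gives $N_F/N\to0$. We obtain the following conclusion.

**Corollary 1.** *Under (4.1), the minimax rate over $\mathcal P(a,\mu)$ is $N^{-r}$ for every $a>1/2$. FSFIR attains it with some $m=o(n)$ if and only if $a>2/3$.*

## 5 Concluding Remarks

Three tail indices govern FSFIR. Below $1$, an eigenvalue of the MDDO can overstate the information in the data, for every estimator. At $2/3$ and below, FSFIR loses information that trimming recovers. At $1/2$ and below, it can be inconsistent although the population operator is correct.

Our rates hold in probability, and we make no claim about the expected loss. As in Tian et al. (2023), the truncation uses the population eigenfunctions, and the best $m$ depends on the class. We have not treated signals so weak that (4.1) fails, or Algorithm 1 at the single value $a=1$.

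## Supplementary Materials

Upper bounds are proved along an arbitrary sequence of laws in the class, which gives uniformity.

## A Proof of Lemma 1

On $\mathbb R^q$, take $\Phi(y)(s)=e^{\mathrm i\langle s,y\rangle}-1$ in $L_2(c_q^{-1}\|s\|^{-1-q}\mathrm ds)$, with the real part of the usual inner product. Lemma 1 of Székely et al. (2007) states that
$$\int(1-\cos\langle s,y\rangle)\|s\|^{-1-q}\,\mathrm ds=c_q\|y\|.$$
This gives $\langle\Phi(y),\Phi(y')\rangle=k(y,y')$.

Finitely many points of a Hilbert space lie in a Euclidean subspace, so $k$ is positive semi-definite there too. Its canonical feature map satisfies $\|\Phi(y)-\Phi(y')\|^2=2\|y-y'\|$, which gives continuity and separability.

Since $\|\Phi(y)\|^2=2\|y\|$, the expectation $\mathbb E[\langle h,X\rangle\Phi(Y)]$ exists. It is the function $s\mapsto\mathbb E[\langle h,X\rangle e^{\mathrm i\langle s,Y\rangle}]$, and its squared norm is $\langle Mh,h\rangle$. This proves (2.2). The last claim follows from continuity in $s$ and uniqueness of Fourier transforms. ∎

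## B Proof of Proposition 1

We start with three facts.

*Conditioning of the indices.* Assumption 2 gives $\|(I-\Pi_m)B\|\lesssim m^{1/2-\alpha_2}$. Choose a constant $m_0$ for which this norm is at most $1/2$. Then $B^*\Gamma B\succeq\frac34\lambda_{m_0}I$ and $\|\Pi_{m_0}\Gamma bv\|\ge\frac12\lambda_{m_0}\|bv\|$. Hence the singular values of $b$, of $J$, and of $J_m:=\Pi_mJ$ for $m\ge m_0$ lie between positive constants. In the reference design, this holds for all $m\ge1$.

*Conditional moments.* Let $\mathcal G=\sigma(U_i,Y_i:i\le n)$. Let $\mathbf X,\mathbf W:\mathbb R^n\to\mathcal H$ have columns $X_i,W_i$, and put $\mathbf X_m=\Pi_m\mathbf X$ and $\mathbf W_m=\Pi_m\mathbf W$. Given $\mathcal G$, the $W_i$ are independent and centered, with covariance at most $C_0\Gamma$. So for any $\mathcal G$-measurable matrix $V$ with $n$ rows,
$$\mathbb E[\|\mathbf WV\|_2^2\mid\mathcal G]\lesssim\|V\|_2^2,\qquad \mathbb E[\|\Gamma_m^{-1/2}\mathbf WV\|_2^2\mid\mathcal G]\lesssim m\|V\|_2^2.\tag{B.1}$$

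*Sample covariance.* For $n$ independent isotropic sub-Gaussian vectors in $\mathbb R^m$, the sample second moment is within $\max(\eta,\eta^2)$ of $I$, where $\eta=(C\sqrt m+t)/\sqrt n$, with probability at least $1-2e^{-ct^2}$ (Vershynin, 2010, Theorem 5.39 and Remark 5.40). A net argument bounds the norm of the sample mean by $\eta$ with the same probability. Take $t=z\sqrt m$ with $z$ large, and sum over $m$. For $\bar m=o(n)$, w.h.p. every $\widehat\Gamma_m$ with $m\le\bar m$ is then invertible on $\mathcal H_m$, and
$$\max_{m\le\bar m}\sqrt{n/m}\;e_m=O_{\mathbb P}(1),\qquad e_m:=\|\Gamma_m^{1/2}\widehat\Gamma_m^{\dagger}\Gamma_m^{1/2}-\Pi_m\|.\tag{B.2}$$

**Lemma 2.** *Let $E:\mathbb R^d\to\mathcal H_m$ be an isometry of the form $E=(J_m+\Delta_0)F+D$, where $F$ is $d\times d$, $\|\Delta_0\|\le1$ and $\|D\|\le1/2$. Then $\|F^{-1}\|\lesssim1$. Put $\Delta=\Delta_0+DF^{-1}$. If $\widehat\Gamma_m$ is invertible on $\mathcal H_m$, then $\widehat\Gamma_m^\dagger\mathrm{Im}(E)=\mathrm{Im}(\widehat b)$, where*
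$$\widehat b=\Pi_mb+\Gamma_m^{-1}\Delta+\rho,\qquad\|\rho\|\le\lambda_m^{-1/2}e_m\big(1+\|\Gamma_m^{-1/2}\Delta\|\big).\tag{B.3}$$
*In particular, let $s_n\to\infty$, $s_n\le n$ and $m\asymp s_n^{1/(\alpha_1+2\alpha_2)}$. If*
$$\|\Gamma_m^{-1/2}\Delta_0\|+\|\Gamma_m^{-1/2}D\|=O_{\mathbb P}(\sqrt{m/s_n}),$$
*then the squared loss of this subspace is $O_{\mathbb P}(s_n^{-r})$.*

*Proof.* For unit $v$, we have $1/2\le\|(E-D)v\|\le(\|J\|+1)\|Fv\|$, which bounds $F^{-1}$. Take $\widehat b=\widehat\Gamma_m^\dagger EF^{-1}=\widehat\Gamma_m^\dagger(J_m+\Delta)$. Then (B.3) follows from $\Gamma_m^{-1}J_m=\Pi_mb$ and $\|\Gamma_m^{-1/2}J_m\|\le1$.

In the last claim, $m/s_n\to0$, so the conditions on $\|\Delta_0\|$ and $\|D\|$ hold w.h.p. By (B.2) and (B.3),
$$\|\widehat b-b\|^2=O_{\mathbb P}(m^{1-2\alpha_2}+m^{\alpha_1+1}/s_n)=O_{\mathbb P}(s_n^{-r}).$$
Once $\widehat b$ has rank $d$, the loss is at most $\|\widehat b-b\|/\sigma_d(b)$. ∎

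**Proof of (i).** Put $K_0=K-\mathbf TS\mathbf T^\top$. Then $0\preceq K_0\preceq K$, $K_0\mathbf U=0$ and $\mathbf U^\top\mathbf T=I_d$. Since $\widehat M_m=\mathbf X_mK\mathbf X_m^*$ and $\mathbf X_m=J_m\mathbf U^\top+\mathbf W_m$, we get the exact decomposition
$$\widehat M_m=(J_m+\mathbf W_m\mathbf T)\,S\,(J_m+\mathbf W_m\mathbf T)^*+\mathbf W_mK_0\mathbf W_m^*.$$

Let $E$ contain the top $d$ eigenfunctions, and let $\Lambda$ be the diagonal matrix of their eigenvalues. By (B.1), $\|\mathbf W\mathbf T\|=o_{\mathbb P}(1)$. The second term above is positive semi-definite, so w.h.p. $\Lambda\succeq c\lambda_d(S)I$ for all $m\ge m_0$.

The identity $E=\widehat M_mE\Lambda^{-1}$ has the form required in Lemma 2, with
$$\Delta_0=\mathbf W_m\mathbf T,\qquad D=\mathbf W_mK_0\mathbf W_m^*E\Lambda^{-1}.$$
For $G=I$ and $G=\Gamma_m^{-1/2}$,
$$\|GD\|\lesssim\|G\mathbf WK_0^{1/2}\|_2\,\|\mathbf WK_0^{1/2}\|_2/\lambda_d(S).\tag{B.4}$$
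Thus (B.1) gives $\|\Gamma_m^{-1/2}\Delta_0\|=O_{\mathbb P}(\sqrt m\,\delta)$ and $\|\Gamma_m^{-1/2}D\|=O_{\mathbb P}(\sqrt m\,\tau)$. Lemma 2 completes the proof. ∎

**Proof of (ii).** Since $\delta^2\le\tau=o_{\mathbb P}(\delta)$, both $\delta$ and $\tau$ tend to zero. The representation in (i) therefore holds w.h.p. for all $m$ at once.

We first make its bounds uniform in $m$. Let $U_i'$ be new independent standard normal variables. Then the $X_i'=W_i+JU_i'$ are independent copies of $X$, independent of $\mathcal G$. If $V$ is $\mathcal G$-measurable with $\|V\|_2=1$, then $\|\Gamma_m^{-1/2}\mathbf X'V\|_2^2$ is the $m$-th partial sum of conditionally i.i.d. nonnegative variables of mean one. Also $\|\Gamma_m^{-1/2}J\|\le1$. The maximal inequality for reverse martingales gives
$$\sup_m m^{-1/2}\|\Gamma_m^{-1/2}\mathbf WV\|_2=O_{\mathbb P}(1).$$

Put $v_m=\delta m^{(\alpha_1+1)/2}$. By (B.2)–(B.4), uniformly in $m\le\bar m$,
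$$\widehat b=(1-\mathbf U'^\top\mathbf T)\,\Pi_mb+\zeta_m+v_m\,O_{\mathbb P}\Big(\frac\tau\delta+\frac1{\sqrt n\,\delta}+\sqrt{\frac{\bar m}n}\Big),$$
where
$$\zeta_m=\Gamma_m^{-1}\mathbf X'\mathbf T=\delta\sum_{j\le m}j^{\alpha_1/2}g_j\phi_j$$
and the $g_j$ are independent standard normal variables. The remainder is $o_{\mathbb P}(v_m)$, and $\mathbf U'^\top\mathbf T=o_{\mathbb P}(1)$.

As $m\to\infty$, the strong law gives $\|\zeta_m\|/v_m\to(\alpha_1+1)^{-1/2}$. Each fixed coordinate of $\zeta_m/v_m$ tends to zero, so $\langle\zeta_m,\beta_1\rangle/v_m\to0$ as well. The law of the sequence $(\zeta_m/v_m)_m$ does not depend on $n$.

Let $m_*=\delta^{-2/(\alpha_1+2\alpha_2)}$, which tends to infinity in probability, and fix a large constant $C_1$.

- If $m\le C_1m_*$, then $\widehat b\in\mathcal H_m$ gives $\mathcal D_m\ge\|(I-\Pi_m)\beta_1\|\gtrsim m_*^{1/2-\alpha_2}=\delta^r$.
- If $C_1m_*<m\le\bar m$, then $\|(I-\Pi_m)b\|\lesssim v_m/C_1$. Hence w.h.p., for all these $m$, the component of $\widehat b$ orthogonal to $\beta_1$ has norm at least $cv_m$, while $\|\widehat b\|\lesssim1+v_m$. So $\mathcal D_m\gtrsim\min(1,v_m)\ge\delta^r$. ∎

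## C Upper Bounds for the Scores

In this section, Assumptions 1–3 and (4.1) hold with $1/2<a\le1$. Put
$$p=(\mu/\ell)^{a/(2a-1)},\qquad x=n^{1/a-2}/\mu.$$
Then $\mu=p^{2-1/a}\ell$, $N=np\ell$ and $\log(e/p)\asymp\ell\lesssim\log n$. For large $n$ and some $c>0$, it follows that
$$np\ge n^{\epsilon/2},\qquad x=(np)^{1/a-2}/\ell\le n^{-c}.\tag{C.1}$$

Define
$$A_L=\mathbb E[U\otimes\Phi(Y^L)],\qquad\widehat A_L=\frac1n\sum_i(U_i-\bar U)\otimes\Phi(Y_i^L),$$
and omit $L$ when $L=\infty$. Then $M=JA^*AJ^*$ and $S=\widehat A^*\widehat A$. In particular, $\sigma_d(A)^2\gtrsim\mu$.

**Lemma 3.** *For $L\ge2$, we have $\|A-A_L\|^2\lesssim L^{1-2a}\log L$. Moreover, $\|\widehat A_L-A_L\|^2=o_{\mathbb P}(\mu)$ for $L=\infty$ and for any deterministic $L\le L_n:=(n\log n)^{1/a}$. Consequently, w.h.p. $\lambda_d(S)\gtrsim\mu$.*

*Proof.* Since $U$ is sub-Gaussian, $\mathbb E[\|U\|^s1_\Omega]\lesssim u\log^{s/2}(e/u)$ for $s=1,2$ whenever $\mathbb P(\Omega)\le u\le1$. Summing over dyadic shells of $\|Y\|$ gives
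$$\mathbb E[\|U\|\|Y\|^{1/2}1\{\|Y\|>L\}]\lesssim L^{1/2-a}\sqrt{\log L},\qquad\mathbb E[\|U\|^2\|Y^L\|]\lesssim L^{1-a}\log^2L.$$
The first bound proves the first claim.

The term containing $\bar U$ in $\widehat A_L$ is $O_{\mathbb P}(n^{-1/2})$, because $\mathbb E\|Y\|^{1/2}\lesssim1$. For $L\le L_n$, the second bound and Chebyshev's inequality then give
$$\|\widehat A_L-A_L\|^2=O_{\mathbb P}(n^{1/a-2}\log^3n),$$
which is $o_{\mathbb P}(\mu)$ by (C.1). Finally, w.h.p. $\widehat A=\widehat A_{L_n}$, and $\|A-A_{L_n}\|^2\lesssim n^{1/a-2}\log n=o(\mu)$. ∎

We use two classical facts. First, let $\xi_1<\dots<\xi_n$ be uniform order statistics. For every $\eta>0$ there is $z\ge1$, independent of $n$, such that
$$\mathbb P\big(j/(zn)\le\xi_j\le zj/n\ \text{ for all }j\big)\ge1-\eta\tag{C.2}$$
(Shorack and Wellner, 1986, Chapter 10). Second, Hardy's inequalities state that $\sum_j(\sum_{l\ge j}y_l/l)^2\le4\sum_ly_l^2$ and that the matrix $(1/\max(j,l))_{j,l}$ has norm at most $4$ (Hardy et al., 1952, Chapter IX).

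Label the observations so that $R_j=\|Y_j\|$ is nonincreasing, and put
$$h_j=j\sqrt{\log(en/j)},\qquad\omega^2=n^{-4}\sum_{j\le n}R_j^2h_j^2.$$

**Lemma 4.** *We have $\delta=O_{\mathbb P}(\omega/\mu)$ and $\delta+\tau=O_{\mathbb P}(N_F^{-1/2})$.*

*Proof.* Apply (C.2) to the quantile transforms of $\|Y_i\|$ and of $\|U_i\|$, and use Lemma 3. Outside an event of arbitrarily small probability:

- $R_j\lesssim(n/j)^{1/a}$ for all $j$;
- the $j$-th largest of the $\|U_i-\bar U\|$ is $\lesssim h_j/j$ for all $j$;
- $\lambda_d(S)\gtrsim\mu$.

For a unit $v\in\mathbb R^d$, put $u=H\mathbf US^{-1}v$ and $w=K^\circ u$. Then $\mathbf Tv=Hw$ and $u^\top K^\circ u=v^\top S^{-1}v\lesssim1/\mu$. The Cauchy–Schwarz inequality for $K^\circ$ gives
$$w_j^2\le K^\circ_{jj}\,u^\top K^\circ u\lesssim x\,j^{-1/a}.\tag{C.3}$$
On the other hand, (2.1) and the rearrangement inequality give
$$|w_j|\le\frac2{n^2}\sum_lR_{\max(j,l)}|u_l|\lesssim\frac1{n^2\mu}\Big(R_jh_j+\sum_{l>j}\frac{R_lh_l}l\Big).$$
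Hardy's first inequality now yields $\delta\lesssim\omega/\mu$. For $a<1$, the same display also yields
$$w_j^2\lesssim x^2j^{2-2/a}\log(en/j).\tag{C.4}$$

There are four cases.

- If $a<2/3$, summing (C.4) gives $\delta^2\lesssim x^2\log n=1/N_F$.
- If $a=2/3$, it gives $\delta^2\lesssim x^2\log^2n=1/N_F$.
- If $2/3<a<1$, use (C.4) for $j\le np$ and (C.3) for $j>np$. By (C.1),
$$\delta^2\lesssim x^2(np)^{3-2/a}\ell+x(np)^{1-1/a}=2/N.$$
- If $a=1$, then $0\le K^\circ_{jl}\lesssim1/(n\max(j,l))$. Hence $\|K^\circ\|\lesssim1/n$ and $\|w\|^2\le\|K^\circ\|\,u^\top K^\circ u\lesssim1/(n\mu)$.

Finally, $\mathrm{tr}(K)\le2n^{-2}\sum_jR_j$. So $\tau\lesssim x$ for $a<1$, and $\tau\lesssim(\log n)/N$ for $a=1$. In every case, (C.1) gives $\tau^2\lesssim1/N_F$. ∎

## D A Lower Bound for the Scores

Put
$$\mathcal I(s)=\int_s^1u^2Q(u)^2\log(e/u)\,\mathrm du.$$

**Lemma 5.** *Let $U\sim N(0,1)$, let $Y\in\mathbb R^q$ with $q$ fixed, and suppose that $\|Y\|=Q(\Psi(U))$. The function $Q$ may depend on $n$. Assume that $Q(1/4)=O(1)$ and that $\mathcal I(z/n)\to\infty$ for every $z\ge1$. Put $u=H\mathbf U$ and $w=K^\circ u$. For each $\eta>0$ there are $z,c>0$ such that, for large $n$, with probability at least $1-2\eta$,*
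$$\|K\mathbf U\|\ge\tfrac12\|w\|,\qquad n\|w\|^2\ge c\,\mathcal I(z/n),\qquad \tau/\delta\le1/(c\sqrt{\log n}).$$

*Proof.* Label the observations so that $U_1>\dots>U_n$. Put $\xi_j=\Psi(U_j)$, so that $R_j=Q(\xi_j)$, and let $n_1=\#\{j:\xi_j\le1/4\}$. We work on the event in (C.2), intersected with the events $n_1\le n/2$, $|\bar U|\le1/3$ and $\sum_j|u_j|\le2n$, which hold w.h.p. Constants may depend on $z$.

Since $R_j\ge Q(zj/n)$ for $j\le n/z$, comparison with the integral gives
$$n\omega^2\gtrsim\mathcal I(z/n)\to\infty.\tag{D.1}$$
For $j\le n_1$, we have $U_j>2/3$, and so
$$u_j\ge U_j/2\gtrsim\sqrt{\log(e/\xi_j)}\gtrsim h_j/j.$$
For $j>n_1$, we have $R_j\le Q(1/4)$, and (2.1) gives $|w_j|=O(1/n)$.

Partition $\mathbb R^q$ into $\kappa=\kappa(q)$ cones, within each of which all angles are at most $\pi/3$. Within a cone, $\|y-y'\|\le\max(\|y\|,\|y'\|)$, so $k(y,y')\ge\min(\|y\|,\|y'\|)$.

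Let $\rho_j$ count the $l\le j$ for which $Y_l$ lies in the cone of $Y_j$. In the sum defining $w_j$, the terms with $l\le n_1$ are nonnegative and the others total $O(1/n)$. Thus
$$w_j\ge n^{-2}\rho_jR_ju_j-O(1/n)\qquad(j\le n_1).$$
By convexity, $\sum_{i\le j}\rho_i^2\ge j^3/(3\kappa^2)\gtrsim\sum_{i\le j}i^2$. As $R_j^2u_j^2$ is nonincreasing for $j\le n_1$, summation by parts gives
$$\sum_{j\le n_1}\rho_j^2R_j^2u_j^2\gtrsim\sum_{j\le n_1}R_j^2h_j^2.$$
The indices $j>n_1$ contribute $O(1/n)$ to $\omega^2$. Hence $\|w\|\ge c\omega-O(n^{-1/2})\gtrsim\omega$ by (D.1). This proves the second claim.

A vector $w'$ supported on at most $n/2$ coordinates satisfies $\|Hw'\|\ge\|w'\|/\sqrt2$. The coordinates of $w$ beyond $n_1$ have total norm $o(\|w\|)$, and $K\mathbf U=Hw$. This proves the first claim, and it shows that $S>0$.

For the third claim, Cauchy–Schwarz gives
$$\mathrm{tr}(K)\le\frac2{n^2}\sum_jR_j\le2\omega\Big(\sum_jh_j^{-2}\Big)^{1/2}\lesssim\frac\omega{\sqrt{\log n}},$$
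while $\tau/\delta=\mathrm{tr}(K)/\|K\mathbf U\|$. ∎

## E Proof of Theorem 1

The maximum of three uniform variables has density $3u^2$, so
$$\mathbb E[Z^2\log(e+Z)]=3\int_0^1u^2Q(u)^2\log(e+Q(u))\,\mathrm du.$$
We claim that this is finite exactly when $\mathcal I(0)$ is. If either is finite, monotonicity gives $Q(u)\lesssim u^{-3/2}$. The two logarithms are then comparable where $Q(u)>1/u$, and both integrals converge on the remaining set.

**(i)** Rescale $Y$ so that $Q(u)\le u^{-3/2}$. Coverage and Lemma 1 give $\lambda_d(M)>0$. So Assumption 3 and (4.1) hold with $a=2/3$ and a fixed $\mu$.

On the event in (C.2), we have $R_j\le Q(j/(zn))$, and comparison with the integral gives $n\omega^2\lesssim\mathcal I(0)$. Lemma 4 then gives $\delta=O_{\mathbb P}(n^{-1/2})$, and its proof gives $\tau=O_{\mathbb P}(x)=O_{\mathbb P}(n^{-1/2})$. Apply Proposition 1(i) with $s_n=n$.

**(ii)** In the reference design, set $\|Y\|=Q(\Psi(U))$. Using independent randomness, draw $Y$ from the conditional law under $\nu$ given this norm. Then $Y\sim\nu$, and coverage holds because $Q$ is not constant.

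Lemma 5 applies, so $\tau/\delta\to0$ and $n\|w\|^2\to\infty$ in probability. For fixed $L$, splitting the sum at $R_j=L$ gives, w.h.p.,
$$S=u^\top w\le8L+\|w\|\Big(\sum_{R_j>L}u_j^2\Big)^{1/2}.$$
Therefore
$$\frac1{\sqrt n\,\delta}=\frac S{\sqrt n\,\|K\mathbf U\|}\le2\big(\mathbb E[U^21\{\|Y\|>L\}]\big)^{1/2}+o_{\mathbb P}(1).$$
As $L$ is arbitrary, $n\delta^2\to\infty$ in probability. Proposition 1(ii) now gives, w.h.p.,
$$n^r\min_{m\le\bar m}\mathcal D_m^2\ge c(n\delta^2)^r,$$
which tends to infinity. ∎

## F Proof of Theorem 2

**(i)** For $a\le1$, combine Lemma 4 with Proposition 1(i). For $a>1$, note that $\mathcal P(a,\mu)\subset\mathcal P(1,\mu)$.

**(ii)** In the reference design, let
$$Y=\Psi(U)^{-1/a}\,1\{\Psi(U)<p'\},\qquad 0<p'\le1/4.$$
By (2.2) and dominated convergence, $\lambda_1(M)$ is positive, is continuous in $p'$, and tends to zero with $p'$. For small $\mu_0$, we can therefore choose $p'$ with $\lambda_1(M)=\mu$. This law belongs to $\mathcal P(a,\mu)$, and Lemma 3 gives $S\asymp\mu$ w.h.p.

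For $L=p'^{-1/a}$, we have $A_L=0$. Lemma 3 thus gives $\mu\lesssim p'^{\,2-1/a}\log(e/p')$. Hence $p'\gtrsim p$, and $np'\ge n^{\epsilon/3}$ for large $n$. For each fixed $z$,
$$\mathcal I(z/n)=\int_{z/n}^{p'}u^{2-2/a}\log(e/u)\,\mathrm du\gtrsim\begin{cases}n^{2/a-3}\log n,&a<2/3,\\ \log^2n,&a=2/3.\end{cases}$$
In both cases the right side equals $n\mu^2/N_F$ and tends to infinity.

Since $\delta=\|K\mathbf U\|/S$, Lemma 5 gives $1/N_F=O_{\mathbb P}(\delta^2)$. It also gives $n\delta^2\to\infty$ and $\tau/\delta\to0$ in probability. Apply Proposition 1(ii).

**(iii)** Here $U=\lambda_2^{-1/2}\langle\phi_2,X\rangle$. Let $\varphi$ be the characteristic function of $Y$. Then $G_s=\mathrm is\,\varphi(s)J$ and $|\varphi(s)|\le e^{-s^2/2}$. Hence
$$M=\frac1\pi\Big(\int|\varphi|^2\Big)J\otimes J,$$
which proves the first claim.

Clearly $\mathcal D_1=1$. For $m\ge2$, let $\widehat\gamma$ be the top unit eigenfunction of $\widehat M_m$. Let $\widehat\beta$ be a unit vector spanning $\widehat{\mathcal S}_m$, signed so that $\|\widehat\beta-\phi_2\|\le\sqrt2\,\mathcal D_m$. Since $\widehat\gamma\in\mathrm{Im}(\widehat\Gamma_m)$, the vector $\widehat\Gamma_m\widehat\beta$ is a nonzero multiple of $\widehat\gamma$. For a suitable sign of $\widehat\gamma$, it follows that
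$$\|\widehat\gamma-\phi_2\|\lesssim\mathcal D_m+\|\widehat\Gamma-\Gamma\|.$$
The eigenvalue equation then gives, with a constant free of $m$,
$$|\langle\widehat M\phi_2,\phi_1\rangle|\le2\|\widehat M_m\|\,\|\widehat\gamma-\phi_2\|\lesssim\mathrm{tr}(\widehat M)\big(\mathcal D_m+\|\widehat\Gamma-\Gamma\|\big).\tag{F.1}$$

We bound the trace first. Replacing $Y_i$ by $\varepsilon_i$ changes each distance by at most $|U_i-U_j|$, so it changes $\mathrm{tr}(\widehat M)$ by $O_{\mathbb P}(1)$. The new trace is nonnegative. Given the errors, its mean is at most $2\,\mathrm{tr}(\Gamma)n^{-2}\sum_i\varepsilon_i$. By (C.2) and $a\le1/2$, we obtain $\mathrm{tr}(\widehat M)=O_{\mathbb P}(n^{1/a-2})$.

Next, given $\mathcal G$, the variable $\langle\widehat M\phi_2,\phi_1\rangle$ is centered normal with variance $\lambda_1\lambda_2\|K\mathbf U\|^2$. If $i$ and $j$ index the largest and second largest responses, direct calculation gives
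$$(K\mathbf U)_i-(K\mathbf U)_j=2n^{-2}(Y_i-Y_j)(U_i-\bar U).$$
The gap between the two largest errors, divided by $n^{1/a}$, converges in law to a positive variable, whereas $\max_l|U_l|=O_{\mathbb P}(\sqrt{\log n})$. Thus $(Y_i-Y_j)/n^{1/a}$ has the same limit, and w.h.p. $i$ indexes the largest error. In particular, $U_i-\bar U$ is asymptotically standard normal.

It follows that $n^{1/a-2}=O_{\mathbb P}(|\langle\widehat M\phi_2,\phi_1\rangle|)$. Since $\|\widehat\Gamma-\Gamma\|=o_{\mathbb P}(1)$, inequality (F.1) completes the proof. ∎

## G Proof of Theorem 3

### G.1 Lower bound

Take a Gaussian $X$ with $\lambda_j=j^{-\alpha_1}$, and let $m=\lceil N^{1/(\alpha_1+2\alpha_2)}\rceil$. For a small $\eta\in(0,1)$ and $\varsigma\in\{\pm1\}^m$, put
$$\beta_\varsigma=\phi_1+\eta(2m)^{-\alpha_2}\sum_{j=1}^m\varsigma_j\phi_{m+j}.$$
After normalization, these satisfy Assumption 2. Let $U_\varsigma$ be the standardized index. Then $\|J\|^2\ge1/2$, and
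$$\mathbb E(U_\varsigma-U_{\varsigma'})^2\le4\eta^2m^{1-\alpha_1-2\alpha_2}\le4\eta^2m/N.$$

Given $X$, let $Y=L$ with probability $f(U_\varsigma)$ and $Y=0$ otherwise, where $f(u)=1/(1+e^{t-\theta u})$. Put $v=\mathbb E[f(U)(1-f(U))]$ for $U\sim N(0,1)$. Gaussian integration by parts gives $\mathbb E[Uf(U)]=\theta v$, so
$$\lambda_1(M)=2L\|J\|^2\theta^2v^2\ge L\theta^2v^2.$$
The symmetrized Kullback–Leibler divergence between two of these laws is
$$\theta\,\mathbb E\big[(f(U_\varsigma)-f(U_{\varsigma'}))(U_\varsigma-U_{\varsigma'})\big]=\theta^2v\,\mathbb E(U_\varsigma-U_{\varsigma'})^2.$$

We choose the parameters so that the laws lie in $\mathcal P(a,\mu)$ and $\theta^2v\lesssim N/n$. In both cases below, $C_1$ is chosen large first, and then $\mu_0$ small.

- If $a>1$, take $L=1$, $t=0$ and $\theta=C_1\sqrt\mu\le1$. Then $v\asymp1$, and both requirements hold.
- If $a\le1$, define $\theta\ge2$ by $e^{-3\theta^2/2}=C_1p$, and take $t=2\theta^2$ and $L=(C_1p)^{-1/a}$. With $y=e^{\theta U-t}$, we have $f(U)\le y$ and $f(U)(1-f(U))\ge y-2y^2$. Since $\mathbb Ey=C_1p$ and $\mathbb Ey^2=e^{-\theta^2/2}C_1p$,
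$$\mathbb P(Y=L)\le L^{-a},\qquad C_1p/2\le v\le C_1p.$$
Also $\ell/3\le\theta^2\lesssim\ell$. Hence $\lambda_1(M)\ge C_1^{2-1/a}\mu/12\ge\mu$ and $\theta^2v\lesssim p\ell=N/n$.

The divergence between two samples of size $n$ is therefore at most $C\eta^2m$. By the Varshamov–Gilbert bound, there are at least $2^{m/8}$ sign vectors at mutual Hamming distance at least $m/8$. The squared losses between the corresponding lines are at least $c\eta^2m^{1-2\alpha_2}\asymp N^{-r}$. For small $\eta$, Fano's inequality proves (i). ∎

### G.2 Upper bound for trimmed FSFIR

Let $K_L$ be $K$ computed from the $Y_i^L$. Put $L_*=C_1p^{-1/a}$ if $a<1$, and $L_*=\infty$ if $a>1$. In the latter case, we use Lemma 3 with $a=1$.

*The noise, uniformly over trimming levels.* Let $t_*=2n^{-2}\sum_i\|Y_i^{L_*}\|$. Then $\mathbb Et_*\lesssim L_*^{1-a}/n$ for $a<1$, and $\mathbb Et_*\lesssim1/n$ for $a>1$. In both cases, $\mathbb Et_*\lesssim\mu/N$.

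For $G=I$ or $G=\Gamma_m^{-1/2}$,
$$\|G\mathbf WK_L^{1/2}\|_2=\Big\|\frac1n\sum_iG(W_i-\bar W)\otimes\Phi(Y_i)1\{\|Y_i\|\le L\}\Big\|_2.$$
For $L\le L_*$, the term containing $\bar W$ has norm at most $\|G\bar W\|\sqrt{nt_*}$. Given $\mathcal G$, the rest is a Hilbert-valued martingale in $L$. Doob's inequality gives
$$\sup_{L\le L_*}\|G\mathbf WK_L^{1/2}\|_2^2=O_{\mathbb P}\big(\mathrm{tr}(G\Gamma G^*)\,\mu/N\big).\tag{G.1}$$

*The selected level.* Let $s=\sigma_d(J_mA^*)$, so that $s\gtrsim\sqrt\mu$. Weyl's inequality gives
$$\big|\lambda_d(\widehat M_m^L)^{1/2}-s\big|\le\|J\|\,\|\widehat A_L-A\|+\|\mathbf WK_L^{1/2}\|.$$
Take $L\in\{L_*,\infty\}$. The last term is $o_{\mathbb P}(\sqrt\mu)$ by (B.1), because $\mathrm{tr}(K_L)\le2n^{-2}\sum_i\|Y_i\|=o_{\mathbb P}(\mu)$. For $a<1$, we have $L_*\le L_n$ eventually, and Lemma 3 gives
$$\|A_{L_*}-A\|^2\lesssim C_1^{1-2a}\log(eC_1)\,\mu.$$
For large $C_1$, Lemma 3 therefore shows that w.h.p. both square roots lie in $[0.9s,1.1s]$. Since $(0.9/1.1)^2>1/2$, w.h.p.
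$$\widehat L\le L_*\qquad\text{and}\qquad\lambda_d(\widehat M_m^{\widehat L})\gtrsim\mu.$$

*Conclusion.* Let $E$, $V$ and $\Lambda^{1/2}$ contain the top $d$ left singular vectors, right singular vectors and singular values of $\mathbf X_mK_{\widehat L}^{1/2}$. Then
$$E=J_mF+D,\qquad F=\mathbf U^\top K_{\widehat L}^{1/2}V\Lambda^{-1/2},\qquad D=\mathbf W_mK_{\widehat L}^{1/2}V\Lambda^{-1/2}.$$
By (G.1), $\|\Gamma_m^{-1/2}D\|=O_{\mathbb P}(\sqrt{m/N})$. Lemma 2, with $\Delta_0=0$ and $s_n=N$, proves (ii). ∎
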